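# White Sensor Noise Prevents Parameter Drift in Passivity-based Adaptive Output Feedback with Closed-loop Reference Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note analyzes an output feedback adaptive controller whose regressor is built from the state of a closed-loop reference model. The plant is square, minimum phase and of relative degree one, and the reference satisfies a mild condition that holds for constant and periodic commands. For a suitable observer gain, white sensor noise of any positive intensity, taken in the Itô sense, keeps all moments of the states and parameters bounded under bounded disturbances of any size. The adaptive law has constant gains and no projection, leakage or dead-zone. For constant commands, the steady-state covariance of the reference model is found exactly.

## I. Introduction

It has been known for over forty years that an arbitrarily small disturbance can drive the parameters of an adaptive controller to infinity [2], [3]. The standard remedies alter the adaptive law through a dead-zone, leakage or projection [4]. In [1], Gibson, Qu, Annaswamy and Lavretsky use a *Closed-loop Reference Model* (CRM) as an observer and build the regressor from its state. They prove asymptotic tracking in the absence of noise and disturbances. We show that this choice of regressor has a further consequence: white sensor noise, usually counted among the causes of drift, prevents it.

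Few robustness results apply to unmodified laws. Narendra and Annaswamy [5] obtain boundedness when the excitation is large relative to the disturbance, and show that drift can occur otherwise. Most of stochastic adaptive control uses gains that tend to zero [6]. An observer-state regressor was proposed as a defense against bounded sensor noise in [7], with a modified law. The closest result known to us is that of Lekang and Lamperski [8], who prove exponential ergodicity of a constant-gain adaptive regulator. They measure the state, confine the parameters to a known compact set, and inject noise into the parameters. Here only noisy outputs are measured, the parameters are unconstrained, and there is no threshold relating the disturbance to the excitation.

Three assumptions carry the analysis. The observer error satisfies the passivity condition that the design in [1] provides, the sensor noise reaches every state of the CRM, and the reference does not die out in any direction that it uses. For square plants we prove the following.

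1. All moments of the closed-loop state are bounded uniformly in time, for all positive adaptation gains and noise levels. The disturbance may be chosen causally by an adversary, and the regressor may include analytic Lipschitz nonlinearities.
2. For a linear regressor, the ultimate bounds are polynomial in the disturbance size and the inverse noise level.
3. For constant commands, the time-averaged covariance of the CRM does not depend on the unknown parameters, the disturbance or the adaptation gains. It follows that a large observer gain amplifies sensor noise at the plant output.
4. In time-invariant regulation with a linear regressor and nondegenerate process noise, the loop converges to a unique stationary distribution.

The first statement fails without sensor noise, and it also fails under the Stratonovich interpretation. Unmodeled dynamics that destroy passivity, as in [3], are not covered.

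Section II formulates the problem and Section III proves boundedness. Section IV treats the steady state and non-square plants. Section V works out a scalar example, and Section VI concludes.

*Notation.* The Euclidean and Frobenius norms are written $\|\cdot\|$, and $s=d/dt$. We set $\operatorname{avg}_t h=\frac1t\int_0^t h$. The symbols $\mathbb P_t$ and $\mathbb E_t$ denote conditioning on the past up to time $t$. Four standard results, (F1)–(F4), are stated in the Appendix.

## II. Control Problem

Consider the plant
$$
\begin{aligned}
dx&=[A_mx+B\Lambda u+f(t,x)]\,dt+F\,dw,\\
f(t,x)&=-B\Lambda\Theta^{*T}\Phi(x)+g(t,x),
\end{aligned}\tag{1}
$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y=C^Tx\in\mathbb R^p$ and $p\ge m$. The sensors deliver $dy_s=y\,dt+\sigma\,dv$. Here $w$ is a standard Brownian motion and $v=Dw$ with $DD^T=I$, so the two noises may be correlated. The quantities $\Lambda,\Theta^*,g,F,\sigma$ are unknown, and initial conditions are deterministic. The plant of [1] has $\Phi(x)=x$, $g=0$, $F=0$ and $\sigma=0$.

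Let $e=x-x_m$ and $e_y=C^Te$. The measured innovation is $d\varepsilon=dy_s-C^Tx_m\,dt=e_y\,dt+\sigma\,dv$, and the controller of [1] reads
$$
dx_m=(A_mx_m+Br)\,dt-L\,d\varepsilon,\qquad u=\Theta^T\Phi(x_m)+K^Tr,\tag{2}
$$
$$
d\Theta=-\Gamma_\theta\Phi(x_m)\,d\varepsilon^TM,\qquad dK=-\Gamma_k r\,d\varepsilon^TM.\tag{3}
$$
The gains $\Gamma_\theta,\Gamma_k$ are arbitrary symmetric positive definite matrices. All stochastic integrals are Itô integrals unless stated otherwise.

**Assumption 1.** $A_m$ is Hurwitz, $B$ has full column rank, $\Lambda=\Lambda^T>0$, and $\{A_m,L\}$ is controllable.

**Assumption 2.** $g$ is progressively measurable, uniformly Lipschitz in $x$, and satisfies $\|g(t,x)\|\le g_0+g_1\|x\|$.

**Assumption 3.** There are $P=P^T>0$ and $\lambda>0$ such that $PB=CM$ and, for all $t,\xi,e$,
$$
2e^TP\big[(A_m+LC^T)e+f(t,\xi+e)-f(t,\xi)\big]\le-\lambda\|e\|^2.\tag{4}
$$

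**Assumption 4.** $\Phi$ is globally Lipschitz and real analytic, and its first $n$ entries are $x$. Its entries and the constant function $1$ are linearly independent.

**Assumption 5.** $r$ is deterministic, measurable and bounded, with values in a subspace $\mathcal R$. There are $T\ge1$ and $r_0>0$ such that, for every $t_0\ge0$ and unit vector $\zeta\in\mathcal R$,
$$
\max_{t_0\le t\le t_0+T}\Big|\int_{t_0}^t\zeta^Tr\Big|\ge r_0 .
$$

Assumption 3 is supplied by the design in [1]. Suppose $\{A_m,B,C^T\}$ is square, minimal and minimum phase, with $C^TB$ nonsingular. By [1, Lemmas 3 and 4], the choices $M=C^TB$ and $L=L_s-\rho BM^T$ give $PB=CM$ and
$$
(A_m+LC^T)^TP+P(A_m+LC^T)=-Q_s-2\rho CMM^TC^T,
$$
where $L_s$, $P>0$ and $Q_s>0$ do not depend on $\rho$. If $f(t,x)=Bf_1(t,x)+f_2(t)$ with $f_1$ being $\ell$-Lipschitz in $x$, the left side of (4) is at most
$$
-e^TQ_se-2\rho\|M^Te_y\|^2+2\ell\|M^Te_y\|\|e\|.\tag{5}
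$$
Thus (4) holds for $\rho>\ell^2/(2\lambda_{\min}(Q_s))$, which is the threshold of [1]. This covers matched parameters that vary arbitrarily fast, and it places no limit on $g_0$. Since $L/\rho\to-BM^T$, the pair $\{A_m,L\}$ is controllable for all but finitely many $\rho$.

Assumption 4 admits Gaussian and sigmoidal features. Assumption 5 holds for $r=0$, for constant and continuous periodic commands, and for finite sums of sinusoids. It requires neither a minimum amplitude nor a minimum number of frequencies.

Let the columns of $U$ be an orthonormal basis of $\mathcal R$, and define
$$
\omega=\begin{bmatrix}\Phi(x_m)\\U^Tr\end{bmatrix},\quad
\Xi=\begin{bmatrix}\Theta\\U^TK\end{bmatrix},\quad
\Xi^*=\begin{bmatrix}\Theta^*\\U^T\Lambda^{-1}\end{bmatrix},\quad
\Gamma=\operatorname{diag}(\Gamma_\theta,U^T\Gamma_kU).
$$
Then $u=\Xi^T\omega$ and $d\Xi=-\Gamma\omega\,d\varepsilon^TM$. The increment $K(t)-K(0)$ equals $\Gamma_kU(U^T\Gamma_kU)^{-1}$ times the increment of $U^TK$. It therefore suffices to bound $X=(z,\Xi)$, where $z=(e,x_m)$. With $F_e=F+\sigma LD$, the error satisfies
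$$
de=\big[(A_m+LC^T)e+f(t,x)-Br+B\Lambda\Xi^T\omega\big]dt+F_e\,dw.\tag{6}
$$

Let $S$ solve $A_m^TS+SA_m=-I$. For $\kappa\ge0$ and a constant matrix $N$, consider
$$
V=e^TPe+\kappa x_m^TSx_m+\operatorname{Tr}(\Lambda\bar\Xi^T\Gamma^{-1}\bar\Xi),\qquad \bar\Xi=\Xi-\Xi^*-\kappa N.
$$
Note that $f(t,x_m)-Br=-B\Lambda\Xi^{*T}\omega+g(t,x_m)$. Itô's formula and Assumption 3 then give $dV=\mathcal LV\,dt+d\mathcal M$, where
$$
\begin{aligned}
\mathcal LV\le{}&-\lambda\|e\|^2+2e^TPg(t,x_m)+\operatorname{Tr}(F_e^TPF_e)+\sigma^2\operatorname{Tr}(M\Lambda M^T)\,\omega^T\Gamma\omega\\
&+\kappa\big(-\|x_m\|^2+2x_m^TSBr+\sigma^2\operatorname{Tr}(L^TSL)\big)\\
&+2\kappa e_y^T\big(M\Lambda N^T\omega-L^TSx_m\big),
\end{aligned}\tag{7}
$$
$$
d\mathcal M=2e^TPF_e\,dw-2\sigma\big(M\Lambda\bar\Xi^T\omega+\kappa L^TSx_m\big)^Tdv.\tag{8}
$$
For $\kappa=0$, $V$ is the Lyapunov function of [1]. The right side of (7) has no negative term in $\Xi$, which is what leakage would supply. We will show that large parameters force $z$ to be large, so that the negative terms in $z$ suffice.

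In what follows $c$ denotes a positive constant that may change from line to line. It may depend on the fixed data above, but not on $g_0$, $F$, $\sigma$, the moment order, the initial condition, or the particular $g$ satisfying Assumptions 2 and 3.

## III. Stability Analysis

### A. Stability in the Square Case

In this subsection $p=m$, $\sigma>0$, and Assumptions 1–5 hold. Since $PB=CM$, the matrix $M$ is invertible. Choosing
$$
N^T=(M\Lambda)^{-1}L^TS\,[\,I\;\;0\,]
$$
cancels the last line of (7) for every $\kappa$. Shifting the center of a Lyapunov function in this way is a familiar device in high-gain adaptive control [9]. The same cancellation gives the balance law
$$
d\big[x_m^TSx_m-2\operatorname{Tr}(\Lambda N^T\Gamma^{-1}\Xi)\big]
=\big(-\|x_m\|^2+2x_m^TSBr+\sigma^2\operatorname{Tr}(L^TSL)\big)dt.\tag{9}
$$
Fix $q\ge3$ and put $\mu=q+g_0+\|F\|+\sigma+1/\sigma$.

**Lemma 1.** *The solution exists for all time. With $\eta=\min(\lambda/2,1)$, there are $\kappa,a\in[1,c\mu^6]$ such that, for every $t_0$, the $q$-th power of*
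$$
Z(t)=V(t)+\eta\int_{t_0}^t\|z\|^2+a(t_0+T-t)
$$
*is a supermartingale on $[t_0,t_0+T]$.*

*Proof.* The coefficients are locally Lipschitz, so there is a unique solution up to an explosion time. We have $\|\omega\|\le c(1+\|x_m\|)$. For $\kappa\ge1$, Young's inequality in (7) gives
$$
\mathcal LV\le-\tfrac\lambda2\|e\|^2-\big(\tfrac\kappa2-c-c\sigma^2\big)\|x_m\|^2+c\kappa\mu^2 .
$$
Each of $\|e\|^2$, $\|\bar\Xi\|^2$ and $\kappa\|x_m\|^2$ is at most $cV$. By (8),
$$
d\langle\mathcal M\rangle/dt\le cV\big(\kappa\mu^2+\sigma^2\|x_m\|^2\big).
$$
Since $V\le Z$, the drift of $Z^q$ is at most
$$
qZ^{q-1}\Big[\big(\eta-\tfrac\lambda2\big)\|e\|^2+\big(\eta-\tfrac\kappa2+c+cq\sigma^2\big)\|x_m\|^2+cq\kappa\mu^2-a\Big].
$$
This is nonpositive if $\kappa$ is a large enough multiple of $1+q\sigma^2$ and $a$ is a large enough multiple of $\mu^6$. So $Z^q$ is a nonnegative local supermartingale. As $V\to\infty$ when $\|X\|\to\infty$, the maximal inequality excludes explosion. Fatou's lemma completes the proof. ∎

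The next lemma is where the CRM regressor is essential. The input $u$ does not drive $x_m$ directly, so feedback can alter the effect of the sensor noise on $x_m$ only through $e_y$.

**Lemma 2.** *Let $J=\eta\int_{t_0}^{t_0+T}\|z\|^2$. For every $R\ge1$ there is $b_0$, independent of $t_0$, such that*
$$
\mathbb P_{t_0}(J<R)\le2^{-q}\quad\text{whenever }\|X(t_0)\|>b_0 .
$$

*Proof.* Shift time so that $t_0=0$, and condition on the past. The reference is then a shift of $r$, and all estimates will be uniform over shifts. Let $\tau$ be the first time that $\eta\int_0^t\|z\|^2$ reaches $R$, or $T$ if that is earlier.

*Step 1: consequences of $J<R$.* The entries of $F_ew$, $\sigma v$ and $\sigma\int_0^{t\wedge\tau}\omega\,dv^T$ have quadratic variation at most $c\mu^2R$ on $[0,T]$. By (F1), they are all bounded by $c\mu\sqrt{qR}$ outside an event of probability at most $2^{-q-1}$. Let $\mathcal E$ be the event that these bounds hold and $J<R$. It suffices to show $\mathbb P(\mathcal E)\le2^{-q-1}$.

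On $\mathcal E$, (2) and (3) give, for $t\le T$,
$$
\|x_m(t)-x_m(0)\|+\|\Xi(t)-\Xi(0)\|\le c\mu^2R .
$$
Integrate (6), write $\Xi=\Xi(0)+(\Xi-\Xi(0))$, and use $\int_0^T\|z\|^2\le cR$. With $h=c\mu^2R^2$, we obtain on $\mathcal E$
$$
\|x_m(0)\|\le h,\qquad \Big\|e(0)+B\Lambda\Xi(0)^T\!\int_0^{\,\cdot}\omega\Big\|_{L^2(0,T)}\le h.\tag{10}
$$

*Step 2: opening the loop.* By (F2), $\bar v=v+\sigma^{-1}\int_0^{t\wedge\tau}e_y$ is a Brownian motion under an equivalent measure. On $\mathcal E$ we have $d\varepsilon=\sigma\,d\bar v$, so $x_m$ coincides with the solution of
$$
d\xi=(A_m\xi+Br)\,dt-\sigma L\,d\bar v,\qquad \xi(0)=x_m(0).
$$
Let $\pi$ be the probability, under the new measure, that (10) holds with $\xi$ in place of $x_m$. It depends only on $X(0)$ and the shifted reference. Cauchy–Schwarz and (F2) give $\mathbb P(\mathcal E)^2\le \exp(cR/\sigma^2)\,\pi$. It remains to prove that $\pi\to0$ as $\|X(0)\|\to\infty$, uniformly over shifts.

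*Step 3: the open-loop estimate.* Suppose instead that $\pi\ge\delta>0$ along initial states $\|X_j\|\to\infty$ and shifts $r_j$. Then $\|x_{m,j}\|\le h$, so $n_j=\|(e_j,\Xi_j)\|\to\infty$. Along a subsequence, $x_{m,j}$ converges, $(e_j,\Xi_j)/n_j\to(e_\infty,\Xi_\infty)\ne0$, and $r_j\to r_\infty$ weakly in $L^2(0,T)$.

Drive all the $\xi_j$ by one Brownian motion. Then $\xi_j\to\xi_\infty$ and $\int_0^t\omega_j\to\int_0^t\omega_\infty$ uniformly on $[0,T]$. With probability at least $\delta$, (10) holds for infinitely many $j$. On that event, division by $n_j$ gives
$$
e_\infty+B\Lambda\Xi_\infty^T\int_0^t\omega_\infty=0,\qquad 0\le t\le T .
$$
Hence $e_\infty=0$. Since $B\Lambda$ has full column rank, a fixed nonzero column $(\theta,\theta')$ of $\Xi_\infty$ satisfies, on the same event,
$$
\theta^T\Phi(\xi_\infty(t))+\theta'^TU^Tr_\infty(t)=0\quad\text{for almost every }t.\tag{11}
$$
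The inequality in Assumption 5 passes to weak limits, so $\theta\ne0$. By Assumption 4, $\theta^T\Phi$ is a nonconstant analytic function, and its level sets have Lebesgue measure zero. By controllability of $\{A_m,L\}$, $\xi_\infty(t)$ has a density for each $t>0$. The equality in (11) therefore has probability zero at each such $t$. By Fubini's theorem (11) has probability zero, a contradiction. ∎

The last ingredient turns negative drift into moment bounds without a Markov property. It is a simple variant of a theorem of Pemantle and Rosenthal [10].

**Lemma 3.** *Let $W_k\ge0$ be an adapted sequence with $W_0$ deterministic, and let $b\ge1$. Suppose $(\mathbb E_kW_{k+1}^q)^{1/q}$ is at most $W_k-1$ when $W_k>b$, and at most $2b$ otherwise. Then*
$$
\mathbb EW_k^{q-2}\le2q(2b)^{q-1}+qW_0^q/(k+1)^2 .
$$

*Proof.* Let $\mathcal B_0$ be the sure event and $\mathcal B_i=\{W_{i-1}\le b\}$ for $i\ge1$. By Minkowski's inequality,
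$$
(W_k+k-i)^q\,\mathbf 1_{\mathcal B_i}\,\mathbf 1\{W_i,\dots,W_{k-1}>b\},\qquad k\ge i,
$$
is a supermartingale. Its initial mean is $W_0^q$ for $i=0$ and at most $(2b)^q$ for $i\ge1$. For $h\ge2b$, split the event $\{W_k>h\}$ according to the last visit to $[0,b]$. Markov's inequality gives
$$
\mathbb P(W_k>h)\le\frac{W_0^q}{(h+k)^q}+\sum_{j\ge0}\frac{(2b)^q}{(h+j)^q}\le\frac{W_0^q}{(h+k)^q}+\frac{2(2b)^q}{h^{q-1}} .
$$
Integrate against $(q-2)h^{q-3}\,dh$ over $[2b,\infty)$ and add $(2b)^{q-2}$. ∎

**Theorem 1.** *Let $p=m$ and $\sigma>0$, and let the system (1)–(3) satisfy Assumptions 1–5. Then for every integer $j\ge1$,*
$$
\sup_{t\ge0}\mathbb E\|X(t)\|^j<\infty .
$$
*Moreover, $\limsup_{t\to\infty}\mathbb E\|X(t)\|^j$ has a bound independent of the initial condition. Almost surely, $\|X(t)\|=o(t^\delta)$ for every $\delta>0$.*

*Proof.* Take $q=j+2$, $R=2(aT+1)$ and $W_k=V(kT)+R$. With $J$ as in Lemma 2 for $t_0=kT$,
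$$
W_{k+1}\le V(kT+T)+J+R\,\mathbf 1\{J<R\}.
$$
Lemma 1 and Minkowski's inequality give
$$
(\mathbb E_{kT}W_{k+1}^q)^{1/q}\le V(kT)+aT+R\,\mathbb P_{kT}(J<R)^{1/q}.\tag{12}
$$
Set $b=R+\max\{V:\|X\|\le b_0\}$. If $W_k>b$, Lemma 2 bounds the right side of (12) by $V(kT)+aT+R/2=W_k-1$. Otherwise it is at most $W_k+aT\le2b$. So Lemma 3 applies.

For $t\in[kT,kT+T]$, Lemma 1 and Jensen's inequality give $\mathbb EV(t)^j\le\mathbb EW_k^j$. Since $\|X\|^2\le c(V+1+\kappa^2)$, the moment of order $2j$ is bounded in time, and
$$
\limsup_{t\to\infty}\big(\mathbb E\|X(t)\|^{2j}\big)^{1/j}\le c(\kappa^2+b^2).\tag{13}
$$

Finally, by the maximal inequality for $Z^q$, the probability that $V$ exceeds $k^{2/j}$ somewhere on $[kT,kT+T]$ is at most
$$
\mathbb E\min\{1,(W_k/k^{2/j})^q\}\le\mathbb EW_k^j/k^2 .
$$
The Borel–Cantelli lemma gives $\|X(t)\|=O(t^{1/j})$ almost surely, and $j$ is arbitrary. ∎

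**Remark 1.** The moments of $x$, $K$ and $u=\Xi^T\omega$ are bounded as well. An additional sensor error $n_s(t)$ that is bounded with bounded derivative, such as a bias or a sinusoid, is also covered. Replacing $x$ by $x+C(C^TC)^{-1}n_s$ preserves (4) and only enlarges $g_0$.

### B. Polynomial Bounds for a Linear Regressor

The compactness argument in Lemma 2 gives no estimate of $b_0$. For the regressor used in [1] there is a direct argument.

**Theorem 2.** *In Theorem 1 let $\Phi(x)=x$. There is $\beta$, depending only on $n$, such that for all $j\ge1$,*
$$
\limsup_{t\to\infty}\big(\mathbb E\|X(t)\|^j\big)^{1/j}\le c\,\big(j+g_0+\|F\|+\sigma+1/\sigma\big)^\beta .
$$

*Proof.* By (13) and Lemma 1, it suffices to prove Lemma 2 with $b_0$ polynomial in $\mu$ and $R$. We keep Step 1 of its proof.

Let $(\theta,\theta')$ be a column of $\Xi(0)$ whose $\Theta$-part $\theta$ has the largest norm. For $\psi\in C_c^\infty(0,T)$, integration by parts in (10) gives, on $\mathcal E$,
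$$
\Big|\int\psi\,(\theta^Tx_m+\theta'^TU^Tr)\Big|\le ch\|\dot\psi\|_{L^2}.\tag{14}
$$
Put $\chi(s)=\det(sI-A_m)$ and $n_\theta(s)=L^T\operatorname{adj}(sI-A_m)^T\theta$. For $\psi=\chi(-s)\varphi$ with $\varphi\in C_c^\infty(0,T)$, equation (2) shows that the integral in (14) equals $-\int(n_\theta(-s)\varphi)^Td\varepsilon$ plus a quantity known at time $0$.

Fix a nonzero $\varphi\in C_c^\infty(0,1)$ and an integer $l\ge1$. The functions $\varphi_i(t)=\varphi(lt-i+1)$, $1\le i\le l$, have disjoint supports in $(0,1)$. The derivatives of $\varphi$ are linearly independent, and $\theta\mapsto n_\theta$ is injective by controllability. Rescaling therefore gives
$$
\|n_\theta(-s)\varphi_i\|_{L^2}\ge\frac{\|\theta\|}{c\sqrt l},\qquad \|s\chi(-s)\varphi_i\|_{L^2}\le c\,l^{\,n+1/2}.
$$

Suppose first that $\|\theta\|\ge hl^{n+2}$. Normalize the functions $n_\theta(-s)\varphi_i$ to obtain an orthonormal family $\phi_i$. The variables $\zeta_i=\int\phi_i^Tdv$ are independent standard Gaussians. By (14), there are numbers $m_i$, known at time $0$, such that on $\mathcal E$
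$$
\sigma|\zeta_i+m_i|\le\Big|\int\phi_i^Te_y\Big|+\frac cl .
$$
Bessel's inequality gives $\sum_i(\zeta_i+m_i)^2\le cR/\sigma^2$ on $\mathcal E$. Since $\mathbb E\exp(-(\zeta_i+m_i)^2/2)\le2^{-1/2}$, Markov's inequality gives
$$
\mathbb P(\mathcal E)\le\exp(cR/\sigma^2)\,2^{-l/2}.
$$
This is at most $2^{-q-1}$ for a suitable $l\le c\mu^2R$, which we now fix.

If instead $\|\theta\|<hl^{n+2}$, then on $\mathcal E$, (10) gives
$$
\Big\|e(0)+B\Lambda K(0)^T\!\int_0^{\,\cdot}r\Big\|_{L^2}\le chl^{n+2}R .
$$
The left side is at least $(\|e(0)\|+\|U^TK(0)\|)/c$, uniformly over shifts. Otherwise, normalizing and passing to a weak limit would give (11) with $\theta=0$ and $\theta'\neq0$, contrary to Assumption 5. So in this case $\mathcal E$ is empty once $\|X(0)\|>b_0:=chl^{n+2}R$. This $b_0$ is polynomial in $\mu$ and $R$. ∎

### C. Necessity of the Noise

**Theorem 3.** *Let $p=m$, $\Phi(x)=x$ and $r=0$, and let Assumptions 1–3 hold.*

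*(i) Let $\sigma=0$ and $F=0$. For every constant $g$ outside a proper subspace of $\mathbb R^n$, and every initial condition, $\Theta$ is unbounded.*

*(ii) Let $\sigma>0$ and interpret (3) in the Stratonovich sense. Then no solution satisfies $\sup_{t\ge0}\mathbb E\|X(t)\|^2<\infty$.*

*Proof.* In both cases the ordinary chain rule applies, and (9) becomes
$$
x_m^TSx_m+\int_0^t\|x_m\|^2=2\operatorname{Tr}(\Lambda N^T\Gamma^{-1}\Theta)+\text{constant}.\tag{15}
$$

(i) If $\Theta$ is bounded, then $x_m$ is bounded and square integrable. The matrix $A_L=A_m-B\Lambda\Theta^{*T}+LC^T$ is Hurwitz by (4). So by (6) the solution is global and $e\to-A_L^{-1}g$. By (2), $x_m\to-A_m^{-1}LC^TA_L^{-1}g$, and this limit must vanish. That confines $g$ to a proper subspace, because $L\ne0$ and $C^T$ has full row rank.

(ii) Bounded second moments and (15) give $\int_0^\infty\mathbb E\|x_m\|^2<\infty$. They also bound the drift in (2) in mean square. Hence there is $c'$ such that, for all $t$ and $\delta>0$,
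$$
\mathbb E\|x_m(t+\delta)-x_m(t)\|^2\ge\tfrac12\sigma^2\|L\|^2\delta-c'\delta^2 .
$$
For small $\delta$ the right side is a positive constant, while the left side is integrable in $t$. This is a contradiction. ∎

**Remark 2.** The Itô equation models a fast digital update in which each innovation sample multiplies the value of $x_m$ computed *before* that sample was used. The Stratonovich equation models an analog loop with wide-band noise. Theorems 1 and 3 show that this distinction decides boundedness in the continuous-time limit. No claim is made for a fixed sampling period.

## IV. Extensions

### A. Steady-State Performance

Let $x^o$ solve the open-loop reference model $\dot x^o=A_mx^o+Br$. For constant $r$ we take $x^o=-A_m^{-1}Br$.

**Theorem 4.** *Assume the hypotheses of Theorem 1.*

*(i) If $g_1=0$, then*
$$
\limsup_{t\to\infty}\operatorname{avg}_t\mathbb E\|x-x^o\|^2\le c\,(g_0^2+\|F\|^2+\sigma^2+\sigma^4).
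$$

*(ii) If $r$ is constant then, almost surely and in mean,*
$$
\operatorname{avg}_t\,(x_m-x^o)(x_m-x^o)^T\to\sigma^2\Pi,\qquad A_m\Pi+\Pi A_m^T+LL^T=0.\tag{16}
$$
*If in addition $r\ne0$, then $\operatorname{avg}_ty\to C^Tx^o$ almost surely.*

*Proof.* By Theorem 1, the stochastic integrals against $w$ have zero mean and the boundary terms have bounded mean.

(i) Averaging (9) gives $\limsup\operatorname{avg}_t\mathbb E\|\omega\|^2\le c(1+\sigma^2)$. Averaging (7) with $\kappa=0$ then gives the stated bound for $e$. The bound for $x_m-x^o$ follows, since it is the output of a stable linear filter driven by $e_y\,dt+\sigma\,dv$.

(ii) By Theorem 1, almost surely,
$$
\int_0^t\omega\,d\varepsilon^T=-\Gamma^{-1}(\Xi(t)-\Xi(0))M^{-1}=o(t).
$$
The vector $\tilde x=x_m-x^o$ is a fixed linear function of $\omega$, so $\int_0^t\tilde x\,d\varepsilon^T=o(t)$. Itô's formula gives
$$
d(\tilde x\tilde x^T)=(A_m\tilde x\tilde x^T+\tilde x\tilde x^TA_m^T+\sigma^2LL^T)\,dt-L\,d\varepsilon\,\tilde x^T-\tilde x\,d\varepsilon^TL^T .
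$$
Integrate, divide by $t$, and invert the Lyapunov operator to obtain (16). Bounded fourth moments give convergence in mean. If $r\ne0$, the last rows of $\omega$ are constant and not all zero, so $\varepsilon(t)=o(t)$. Then $\operatorname{avg}_te_y\to0$, and (2) gives $\operatorname{avg}_t\tilde x\to0$. ∎

**Corollary 1.** *In Theorem 1 use the design $L=L_s-\rho BM^T$ of Section II, with constant $r$ and bounded $g=g(t)$. Let $A_m\Pi_0+\Pi_0A_m^T+BM^TMB^T=0$. As $\rho\to\infty$ with everything else fixed, both the upper and lower limits in $t$ of $\operatorname{avg}_t\mathbb E\|y-C^Tx^o\|^2$ equal*
$$
\sigma^2\rho^2\big(\operatorname{Tr}(C^T\Pi_0C)+o(1)\big),\qquad\text{where }\operatorname{Tr}(C^T\Pi_0C)>0 .
$$

*Proof.* We have $\Pi=\rho^2\Pi_0+O(\rho)$. By (16), $C^T\tilde x$ has the stated mean power, and $\omega$ has mean power $O(\rho^2)$. For large $\rho$, (5) is at most $-\frac12e^TQ_se-\rho\|M^Te_y\|^2$. Use this in place of $-\lambda\|e\|^2$ in (7), with $\kappa=0$, and average. Since $P$ does not depend on $\rho$ and $\|F_e\|=O(\rho)$, the mean power of $e_y$ is $O(\rho)$. The claim follows from $y-C^Tx^o=C^T\tilde x+e_y$. The trace is positive because $C^TBM^T\ne0$. ∎

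**Remark 3.** The limit (16) is the covariance that $x_m$ would have if its innovation were white, as in a Kalman filter. The adaptive law enforces this covariance whatever $L$ is. Loop transfer recovery [11] enlarges $L$ by postulating fictitious process noise, and adaptation then makes the CRM fluctuate accordingly. Corollary 1 quantifies the price of a large gain for the design of Section II. Slower adaptation does not reduce its leading term.

### B. Ergodicity

**Theorem 5.** *In Theorem 1 let $\Phi(x)=x$, $r=0$, $FF^T>0$ and $FD^T=0$, and let $g=g(x)$ be deterministic. Then $X$ has a unique stationary distribution, all of whose moments are finite. The law of $X(t)$ converges to it in total variation from every initial condition.*

*Proof.* We claim that, from any initial condition, every bounded set of positive Lebesgue measure has positive probability at all large times.

*Step 1: reduction.* Consider the free system in which $x=x(0)+Fw$, $\varepsilon=\sigma v$, and $x_m,\Theta$ obey (2) and (3). It differs from the closed loop by a drift in $w$ that is continuous in the state. Stop on leaving a large ball and apply (F2). This shows that a finite-time event of positive probability for the free system has positive probability for the closed loop.

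In the free system, $x(t)$ has a positive density and is independent of $(x_m,\Theta)$. Also, $\Theta(t)$ is an invertible affine function of $Y(t)=\int_0^tx_m\,d\varepsilon^T$. It thus suffices to prove the claim for $(x_m(t),Y(t))$ and a bounded set $\mathcal A$ of positive measure.

*Step 2: perturbations of the noise.* Let $\varphi\in C_c^\infty((0,1);\mathbb R^p)$. Adding $\chi(s)\varphi\,dt$ to $d\varepsilon$ adds the compactly supported function $\xi_\varphi=-\operatorname{adj}(sI-A_m)L\varphi$ to $x_m$. It adds to $Y$ a random term linear in $\varphi$ and the deterministic term $Y_\varphi=\int\xi_\varphi(\chi(s)\varphi)^T$.

The matrices $Y_\varphi$ span $\mathbb R^{n\times p}$. Indeed, suppose $\operatorname{Tr}(H^TY_\varphi)=0$ for all $\varphi$, and put $G(s)=H^T(sI-A_m)^{-1}L$. The differential operator $\chi(-s)\chi(s)G(s)$ then has zero quadratic form, so $G(s)=-G(-s)^T$. The two sides are strictly proper and have poles in opposite half planes. Hence $G=0$, and $H=0$ by controllability.

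Choose $\varphi_1,\dots,\varphi_{np}$ so that the $Y_{\varphi_i}$ form a basis. Apply $\varphi_i$ on $(i-1,i)$ with amplitude $\alpha_i$. For $t>np+1$, add on $[t-1,t]$ an input, linear in $\delta\in\mathbb R^n$, that moves $x_m(t)$ by $\delta$. The perturbed endpoint is
$$
\Psi(\alpha,\delta)=\Big(x_m(t)+\delta,\;\;Y(t)+\sum_i(\alpha_i^2Y_{\varphi_i}+\alpha_iH_i)+p_t(\delta)\Big).
$$
The random matrices $H_i$ do not depend on $t$. The function $p_t$ is a quadratic polynomial whose coefficients are bounded in probability as $t\to\infty$.

*Step 3: covering $\mathcal A$.* Suppose $(x_m(t),Y(t))\in\mathcal A$ has probability zero. By (F2) and Fubini's theorem, $\Psi^{-1}(\mathcal A)$ is almost surely a null set. A smooth map between spaces of equal dimension sends null sets to null sets. So it suffices to show that the range of $\Psi$ contains $\mathcal A$ with positive probability.

In the free system $\operatorname{avg}_tx_mx_m^T\to\sigma^2\Pi>0$, so by (F3), $Y(t)/\sqrt t$ has a nondegenerate Gaussian limit. For all large $t$, the following two properties therefore hold together with positive probability:

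- the coordinate vector $\nu^0$ of $-Y(t)/\sqrt t$ in the chosen basis lies in $[2,3]^{np}$;
- $x_m(t)$, the $H_i$ and the coefficients of $p_t$ are bounded by a fixed constant.

Given a target in $\mathcal A$, the vector $\delta$ is determined and bounded. With $\alpha_i=t^{1/4}\sqrt{\nu_i}$, the remaining equation reads $\nu=\nu^0+O(t^{-1/4})$. Its right side is continuous in $\nu$, and the error is uniform over $\nu\in[1,4]^{np}$ and over targets. For large $t$, Brouwer's theorem gives a solution. This proves the claim.

*Step 4: conclusion.* By the claim, the chain $X(kT)$ is Lebesgue-irreducible and aperiodic. It is Feller, because the coefficients are locally Lipschitz and there is no explosion. The bounds following (12) give the drift condition in (F4). The chain therefore converges to a unique invariant law.

The transition semigroup maps invariant laws of the chain to invariant laws of the chain, so this law is stationary in continuous time. The total variation distance to a stationary law is nonincreasing in time, which gives convergence for all $t$. The moments are finite by Theorem 1 and Fatou's lemma. ∎

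### C. Non-square Systems

For $p>m$, the squaring-up design of [1, Section IV-B] again leads to (5), with $M$ the matrix called $M_1$ there. The last line of (7) can no longer be canceled in general, and we obtain a weaker result.

**Theorem 6.** *Let $p\ge m$, and let Assumptions 1–5 hold with $g_1=0$. There is $c_*>0$, independent of $g_0$ and $F$, such that for every integer $j\ge1$ with $0<(j+2)\sigma^2\le c_*$,*
$$
\sup_{t\ge0}\mathbb E\|X(t)\|^{2j}<\infty .
$$

*Proof.* Take $N=0$ and $q=j+2$. The last line of (7) is at most $\frac\kappa4\|x_m\|^2+c\kappa\|e\|^2$. For a sufficiently small fixed $\kappa\in(0,1]$,
$$
\mathcal LV\le-\tfrac\lambda2\|e\|^2-\big(\tfrac\kappa2-c\sigma^2\big)\|x_m\|^2+c\mu^2,\qquad
\frac{d\langle\mathcal M\rangle}{dt}\le cV(\mu^2+\sigma^2\|x_m\|^2).
$$
The proof of Lemma 1 now applies with $\eta=\min(\lambda/2,\kappa/4)$, provided $cq\sigma^2\le\kappa/4$. Lemmas 2 and 3 and the moment estimate in the proof of Theorem 1 do not use $p=m$. ∎

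## V. Example

Consider the unstable scalar plant $dx=(x+u+g(t))\,dt+F\,dw$ with bounded $g$. Take $A_m=-1$, $B=C=M=1$, $L=-\rho$, $\Gamma_\theta=\gamma$ and $r=0$. Then $\Theta^*=-2$, and Assumptions 1–5 hold for $\rho>1$. The balance law (9) becomes
$$
\frac d{dt}\Big(\Theta+\frac{\gamma x_m^2}{2\rho}\Big)=\frac\gamma\rho\Big(\frac{\sigma^2\rho^2}2-x_m^2\Big).
$$
For $\sigma=0$ the right side is never positive, and a constant disturbance drives the gain away. For $\sigma>0$ it takes both signs, and the law regulates the power of $x_m$ to $\sigma^2\rho^2/2$. This is the mechanism of the Nosé–Hoover thermostat, a stochastic version of which is analyzed in [12].

The example also shows the cost of adaptation. With $g=0$ and $F=0$, the fixed gain $\Theta^*$ gives the transfer function $-2\rho/((s+1)(s+\rho-1))$ from sensor noise to $x$. The resulting variance is $2\sigma^2\rho/(\rho-1)$, which stays bounded as $\rho\to\infty$. By Corollary 1, the mean power of $x$ in the adaptive loop grows like $\sigma^2\rho^2/2$ for every $\gamma>0$.

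## VI. Conclusions

For square plants under Assumptions 1–5, white sensor noise in the Itô sense makes the unmodified CRM output feedback controller robust, in every moment, to bounded disturbances of any size. For constant commands the same mechanism fixes the covariance of the reference model, which argues against raising the observer gain far beyond what passivity requires.

## Appendix: Standard Results from Probability

**(F1)** [13, Ch. IV] Let $\mathcal M$ be a continuous local martingale with $\mathcal M(0)=0$ and $\langle\mathcal M\rangle(T)\le k$. Then $\mathbb P(\max_{t\le T}|\mathcal M(t)|\ge h)\le2\exp(-h^2/(2k))$.

**(F2)** (Girsanov [13, Ch. VIII]) Let $v$ be a standard Brownian motion, and let $\vartheta$ be progressively measurable with $\int_0^T\|\vartheta\|^2\le k$. Then $v+\int\vartheta$ is a Brownian motion, independent of the past at time $0$, under an equivalent measure $\mathbb Q$ that agrees with $\mathbb P$ on that past. The exponential form of the density gives $\mathbb E_0^{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le\exp(k)$.

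**(F3)** [14, Thm. 7.1.4] If a continuous vector local martingale satisfies $\langle\mathcal M\rangle(t)/t\to\Sigma$ almost surely, with $\Sigma$ deterministic, then $\mathcal M(t)/\sqrt t$ converges in law to $\mathcal N(0,\Sigma)$.

**(F4)** [15, Prop. 6.2.8, Thms. 11.3.4 and 13.3.3] Consider a Feller, Lebesgue-irreducible, aperiodic Markov chain on a Euclidean space. Suppose a continuous function $W\ge0$ has expected one-step change at most $-1$ outside a compact set, and bounded above on that set. Then the chain has a unique invariant probability, to which it converges in total variation from every point.
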